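# Differential Privacy Without an Error Floor for Federated Learning Over Wireless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning (OTA-FL) can obtain differential privacy (DP) from channel noise and a cooperative jammer. In the cross-layer framework of Mao, Yin, Yener and Liu, the noise needed for a fixed privacy budget grows with the number of rounds, which leaves an error floor in the non-convex convergence bound. We show that the floor can be removed under the smoothness and $B$-dissimilarity conditions of that analysis, and we determine when, up to a factor of about two. For $K$ equally weighted clients, let $r=\lceil K/B^2\rceil$ and $\ell=1+\lfloor\varepsilon^{-1}\ln(1+(e^\varepsilon-1)/(2\delta))\rfloor$. If $r\ge4\ell+1$, the expected squared gradient norm can be driven to zero with fixed client-level $(\varepsilon,\delta)$-DP and fixed peak power, in every model dimension $d$. If $r\le2\ell-3$, this is impossible even with sample-level DP. The scheme without a floor uses a number of rounds at least exponential in $d$. We therefore also give an efficient Gaussian jamming scheme whose error, for fixed $B$, is $\tilde O(d/(K\varepsilon)^2)$.

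## I. Introduction

In federated learning (FL), clients train a common model with the help of a parameter server (PS) and keep their data on their own devices. On a wireless uplink, simultaneous transmissions add up, so the channel itself aggregates the updates. The aggregate still reveals information about the data. Noise hides this information but also perturbs the model. We ask how much accuracy must be lost at a fixed privacy budget.

### A. Related Work

Reference [2] obtains DP in OTA-FL from noise added by the clients, and [3] obtains it from channel noise through power control. In [4], the privacy loss stays bounded over time when the server is trusted and only the final model is exposed. Its non-convex convergence bound retains constant terms. See also [5].

Our starting point is [1], where a cooperative jammer (CJ) supplies the noise that the channel lacks. Theorems 1 and 2 of [1] calibrate this noise with the moments accountant, and Theorem 5 bounds $\mathbb E\|\nabla f\|^2$ for smooth, $B$-dissimilar losses. With $n$ samples and $M$ transmissions, the bound contains terms of order $1/M+dM/(n\varepsilon)^2$, whose sum is at best of order $\sqrt d/(n\varepsilon)$. It also has heterogeneity and power control terms that need not decay.

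Outside the wireless setting, gradient differences give the rate $\tilde O((\sqrt d/(n\varepsilon))^{4/3})$ [6], [7]. In [8], a warm start by the exponential mechanism gives $\tilde O(d^{4/3}/(n\varepsilon)^2)$. These works assume bounded gradients instead of $B$-dissimilarity, and for their class a floor is unavoidable [6].

The closest work in its assumptions is [9], on convex problems whose sample losses share a minimizer. There, a shared minimizer alone is shown to leave a floor. With quadratic growth the error becomes very small, but the number of samples needed grows with both the dimension and the precision.

### B. Contributions

We keep the channel and the honest-but-curious server of [1] and replace its learning scheme. Our results are as follows.

1. **No floor above a threshold.** If $r\ge4\ell+1$, the error tends to zero at a fixed client-level budget (Theorems 2 and 4). If $r\le2\ell-3$, no scheme achieves this (Theorem 5). Neither condition involves $d$.
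2. **A limit of Gaussian accounting.** Every scheme that satisfies the quadratic moment bound used in [1] has a positive floor, for any number of clients (Theorem 5).
3. **A faster efficient rate.** A Gaussian jamming scheme attains $\tilde O(d/(K\varepsilon)^2)$ under fading and a peak power limit (Theorems 1 and 3).

The table compares the bounds for $K$ equally weighted clients with a bounded number of samples each. Logarithms and problem constants, including $B$, are suppressed.

| Scheme | Uses $B$-dissimilarity | Bound on squared gradient norm | Cost in $d$ |
|---|---|---|---|
| [1] | yes | $\sqrt d/(K\varepsilon)$, plus further terms | polynomial |
| [6], [7] | no | $(\sqrt d/(K\varepsilon))^{4/3}$ | polynomial |
| [8] | no | $d^{4/3}/(K\varepsilon)^2$ | exponential |
| Algorithm 1 | yes | $d/(K\varepsilon)^2$ | polynomial |
| Algorithm 2 | yes | tends to $0$ as $M\to\infty$ | at least exponential |

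The key observation is that $B$-dissimilarity forces the $r$ largest local gradient norms to be comparable at every point. Hence no small group of clients decides which points are nearly stationary.

Several tools are borrowed. Algorithm 1 combines gradient differences [6], [7] with clipping and noise that shrink as the gradient does, as in [9], [10]. Its accounting is Gaussian DP composition [11], [12]. Algorithm 2 combines propose-test-release [13] with the exponential mechanism [14], a pairing used in [15]. Its release probabilities and the corresponding converse argument follow private partition selection [16]. Its secret links use cooperative jamming [17], keyless key exchange [18] and advantage distillation [19]. Running secure computation [20] on keys obtained from anonymity appears in [21].

### C. Organization

Section II sets up the model. Section III presents the two schemes and their privacy guarantees. Section IV gives the convergence bounds and the converse. Section V evaluates the thresholds, and Section VI lists open questions. Appendices A–F contain the proofs.

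## II. System Model

### A. Federated Learning Model

Client $i\in\{1,\dots,K\}$ holds a dataset $\mathcal D_i$. Its loss $F_i:\mathbb R^d\to\mathbb R$ is the average over $\mathcal D_i$ of a differentiable sample-wise loss, which may be non-convex. The dataset sizes are public. We write $n=\sum_i|\mathcal D_i|$, $p_i=|\mathcal D_i|/n$, $p=\max_ip_i$ and $p_{\min}=\min_ip_i$. The global loss is
$$f(\mathbf w)=\sum_ip_iF_i(\mathbf w).$$
Training starts at a public point $\mathbf w^0$. After at most $M$ uplink rounds, the PS outputs a model $\hat{\mathbf w}$, whose error is $\mathbb E\|\nabla f(\hat{\mathbf w})\|^2$.

### B. Communication Model

All nodes have one antenna. In round $t$ the PS receives
$$\mathbf y^t=\sum_ih_i^t\mathbf x_i^t+h_{CJ}^t\mathbf x_{CJ}^t+\mathbf z^t,\qquad\mathbf z^t\sim\mathcal N(0,\sigma_c^2\mathbf I_d).$$
Each transmitter knows its own gain exactly and cancels its phase, so we treat the gains as positive reals. They are independent of the data, independent across nodes, and i.i.d. across rounds. Fix $h_0>0$ with $\Pr[h_i^t\ge h_0]\ge1/2$ for all $i$. Round $t$ is *good* for client $i$ if $h_i^t\ge h_0$. Rayleigh fading is a special case.

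Clients obey the peak limit $\|\mathbf x_i^t\|^2\le P$, which is stricter than an average limit. We put $\gamma=h_0^2P/\sigma_c^2$. As in [1], the downlink is an error-free broadcast. No keys are shared in advance.

### C. Differential Privacy

The *view* of the PS consists of everything it receives and broadcasts, its output, and all channel gains. Two collections of datasets are *sample-level neighbors* if one sample is replaced. They are *client-level neighbors* if any number of samples of one client are replaced.

**Definition 1.** Let $\varepsilon>0$ and $0<\delta<1$. A scheme is $(\varepsilon,\delta)$-DP if the laws $\mathsf P,\mathsf P'$ of the view under any two neighbors satisfy $\mathsf P(E)\le e^\varepsilon\mathsf P'(E)+\delta$ for all events $E$.

Client-level DP implies the sample-level DP considered in [1]. Define
$$\phi_j(\varepsilon,\delta)=\delta\,\frac{e^{j\varepsilon}-1}{e^\varepsilon-1},\qquad\ell=\min\{j:\phi_j(\varepsilon,\delta)>\tfrac12\}.\tag{1}$$
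This is the $\ell$ of the abstract. Iterating Definition 1 gives $\mathsf P(E)\le e^{j\varepsilon}\mathsf P'(E)+\phi_j$ for datasets that are $j$ replacements apart.

The moments accountant argument of [1] aims at a bound on the Rényi divergences of the form
$$D_\lambda(\mathsf P\|\mathsf P')\le\lambda\mu^2/2\quad\text{for all }\lambda>1.\tag{2}$$
It yields $\varepsilon=\mu\sqrt{2\ln(1/\delta)}+\mu^2/2$. Here $\mu$ is a privacy parameter and is unrelated to the proximal weight in [1].

## III. Adaptive Private Power Control and Jamming

The schemes use public constants $L,\Delta,R>0$ and $B\ge1$. Section IV relates them to the losses. The privacy guarantees hold whether or not those relations are true.

### A. Adaptive Power Control

Given an integer $T\ge1$, set
$$\tau=\sqrt{2L\Delta/T},\qquad k_0=\lceil\log_2(2\sqrt T)\rceil,\qquad\bar d=2d+4\ln(24T^4).$$
For client-level privacy, set $a=36B^2p$ and $b=2p$. For sample-level privacy, suppose that all sample-wise gradients are bounded by $G$ and are $L_s$-Lipschitz, where either constant may be infinite. Then set
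$$a=\min\Big\{36B^2p,\frac G{n\tau}\Big\},\qquad b=\min\Big\{2p,\frac{2L_s}{nL},\frac{4G}{n\tau}\Big\}.$$
In both cases $b\le4a$. Put $Q=\lceil4a/b\rceil$.

Let $\mathrm{clip}_C$ be the projection onto the ball of radius $C$. Local vectors $\mathbf u_i$ are aggregated in a *frame* of $4J$ rounds, with
$$J=\Big\lceil2\ln(24KT^3)+\frac{4p^2C^2}{\gamma\sigma^2}\Big\rceil,\qquad\alpha_u=\frac{h_0\sqrt P}{pC}.\tag{3}$$
Client $i$ transmits in its first $J$ good rounds of the frame, and the CJ transmits in all $4J$ rounds:
$$\mathbf x_i^t=\frac{\alpha_up_i}{h_i^t}\,\mathrm{clip}_C(\mathbf u_i),\qquad\mathbf x_{CJ}^t=\frac{\sqrt{J\alpha_u^2\sigma^2/4-\sigma_c^2}}{h_{CJ}^t}\,\mathbf n^t,$$
where $\mathbf n^t$ is standard Gaussian. By (3), the square root is real and the peak limit holds. The PS computes
$$\mathrm{Agg}(\mathbf u_i;C,\sigma)=\frac1{J\alpha_u}\sum_t\mathbf y^t.$$
If every client has at least $J$ good rounds, this equals $\sum_ip_i\,\mathrm{clip}_C(\mathbf u_i)+\mathcal N(0,\sigma^2\mathbf I_d)$. If no CJ is available, lowering $\alpha_u$ to $2\sigma_c/(\sigma\sqrt J)$ has the same effect.

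**Algorithm 1: Private OTA-FL with a tracked error radius.** Initialize $\mathbf w=\mathbf w^0$, $\mathbf v=0$ and $\rho=2^{k_0}\tau$. Repeat the applicable case below, with the PS broadcasting the state.

1. *Step*, if $\|\mathbf v\|\ge2\rho$. If $T$ steps have been taken, return $\mathbf w$. Otherwise let $\mathbf w^+=\mathbf w-(\tau/L)\mathbf v/\|\mathbf v\|$ and set
$$\mathbf v\leftarrow\mathbf v+\mathrm{Agg}\Big(\nabla F_i(\mathbf w^+)-\nabla F_i(\mathbf w);\ \tau,\ \frac{\tau}{2\sqrt{Q\bar d}}\Big),\qquad\mathbf w\leftarrow\mathbf w^+.$$
After every $Q$-th step, double $\rho$.
2. *Refresh*, if $\|\mathbf v\|<2\rho$ and $\rho>\tau$. Set $\mathbf v\leftarrow\mathrm{Agg}\big(\nabla F_i(\mathbf w);\,18B^2\rho,\,\rho/(8\sqrt{\bar d})\big)$, then halve $\rho$.
3. *Stop*, if $\|\mathbf v\|<2\rho$ and $\rho=\tau$. Return $\mathbf w$.

### B. Private Selection With Mutual Jamming

In the second scheme the clients act as jammers for one another. Define
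$$r=\min\Big\{|I|:I\subseteq\{1,\dots,K\},\ \sum_{i\in I}p_i\ge B^{-2}\Big\}.\tag{4}$$
For equal weights, $r=\lceil K/B^2\rceil$. Let $W_j$ be the sum of the $j$ largest weights, and put
$$\vartheta=B\sqrt{W_{r-1}}<1,\qquad\Gamma=\frac B{(1-\vartheta)\sqrt{p_{\min}}}.$$
Choose $\varepsilon_1\in(0,\varepsilon)$, $\delta_1\in(0,\delta)$ and an integer $m$ such that
$$\phi_m(\varepsilon_1,\delta_1)\ge\tfrac12,\qquad k:=r-4m\ge1.\tag{5}$$
If $r\ge4\ell+1$, this is possible with $m=\ell$, because the inequality in (1) is strict. Put $\varepsilon_2=\varepsilon-\varepsilon_1$. Define release probabilities
$$\pi_t=\min\{\phi_t(\varepsilon_1,\delta_1),\tfrac12\}\quad(0\le t\le m),\qquad\pi_t=1-\pi_{2m-t}\quad(m<t\le2m).$$
Thus $\pi_0=0$ and $\pi_{2m}=1$.

For an integer resolution $N\ge3$, set
$$H=\Big\lceil\frac{2(d+2)\ln N}{\varepsilon_2k}\Big\rceil,\quad\beta=\frac{2(d+2)\ln\Gamma}{\varepsilon_2k},\quad U=LR\sqrt d,\quad\theta=\frac U{N\Gamma^{H+1}}.$$
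Divide the cube $\mathbf w^0+[-R,R]^d$ into $N^d$ equal cubic *cells*. Divide each cell into $\lceil\Gamma^{H+1}\rceil^d$ equal subcubes, and let $\mathcal G$ be the set of all subcube centers.

**Algorithm 2: Private selection of a stationary cell.**

1. For each $\mathbf x\in\mathcal G$, client $i$ computes its level
$$q_i(\mathbf x)=\#\{j\in\{1,\dots,H\}:\|\nabla F_i(\mathbf x)\|>\Gamma^j\theta\}.$$
Write $q_{(1)}(\mathbf x)\ge\dots\ge q_{(K)}(\mathbf x)$ for the sorted levels.
2. The *margin* is the largest $t\in\{1,\dots,2m\}$ such that
$$q_{(2m+1-t)}(\mathbf x)-q_{(r-2m+t)}(\mathbf x)\le1\quad\text{for all }\mathbf x\in\mathcal G.\tag{6}$$
If there is no such $t$, the margin is $0$.
3. The *score* of a cell $c$ is $u(c)=\min_{\mathbf x\in c\cap\mathcal G}\sum_{j=2m+1}^{r-2m}q_{(j)}(\mathbf x)$.
4. Let $t$ be the margin. With probability $\pi_t$, draw a cell with probability proportional to $e^{-\varepsilon_2u(c)/2}$ and output its center. Otherwise output $\mathbf w^0$.

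The clients carry out Steps 2–4 by secure computation over the links of Lemma 1 below. Only the output is announced to the PS. Appendix C specifies this implementation.

### C. Privacy Analysis

Let $\Phi$ denote the standard normal distribution function.

**Theorem 1.** Suppose that
$$\bar\mu^2:=256\,\bar d\,(k_0a^2+Tab)\le\mu^2.\tag{7}$$
Then Algorithm 1 satisfies (2) at the chosen privacy level. For every $\varepsilon>0$, it is $(\varepsilon,\delta)$-DP with $\delta=\Phi(\mu/2-\varepsilon/\mu)-e^\varepsilon\Phi(-\mu/2-\varepsilon/\mu)$.

*Proof.* See Appendix A.

The clipping radius and the noise of a refresh are both proportional to $\rho$. At the client level, a more precise refresh therefore costs no more privacy than a coarse one.

**Lemma 1.** Let $0<\eta<1/2$. The following can be done within the peak limit, with constants that depend only on $\gamma$.

(a) A client announces a bit to all nodes in $O(\ln(1/\eta))$ rounds, with error probability at most $\eta$.

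(b) Two clients each obtain a bit in $O(\ln^4(1/\eta))$ rounds, without using their data. Up to total variation distance $\eta$, the two bits are equal, uniform, and independent of the joint view of all other nodes.

*Proof.* See Appendix B.

**Theorem 2.** Under (5), Algorithm 2 is client-level $(\varepsilon,\delta)$-DP for every $N$. If the PS pools its view with fewer than $K/2$ clients, the same guarantee holds for each remaining client. The number of rounds is at most
$$C_0N^{d(1+\beta)}(\ln N)^{c_0},$$
where $c_0$ is absolute and $C_0$ depends only on $d,K,\Gamma,\gamma$ and the privacy parameters.

*Proof.* See Appendix C.

Neither the budget nor the transmit power depends on $N$. In contrast, Theorem 2 of [1] requires an effective noise variance proportional to the number of rounds.

## IV. Convergence Analysis

**Assumption 1** (Smoothness). Each $\nabla F_i$ is $L$-Lipschitz.

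**Assumption 2** (Dissimilarity). For some $\zeta\ge0$ and all $\mathbf w$,
$$\sum_ip_i\|\nabla F_i(\mathbf w)\|^2\le B^2\max\{\|\nabla f(\mathbf w)\|,\zeta\}^2.$$

**Assumption 3** (Initialization). The loss $f$ has a minimizer $\mathbf w^*$ with $f(\mathbf w^0)-f(\mathbf w^*)\le\Delta$ and $\|\mathbf w^0-\mathbf w^*\|\le R$.

For $\zeta=0$, Assumption 2 is the $B$-dissimilarity of [1, Definition 2], which originates in [22]. It is a strong condition, since it makes every stationary point of $f$ stationary for every client. Contrary to [1, Lemma 2], it does not follow from bounds $\|\nabla F_i-\nabla f\|\le\kappa_i$, as the two losses $(w\pm1)^2$ show. Such bounds do give Assumption 2 with $B=\sqrt2$ and $\zeta^2=\sum_ip_i\kappa_i^2$, which is why we allow $\zeta>0$.

Our client-level results need neither the bounded gradients nor the bounded global updates assumed in [1].

**Theorem 3** (Efficient rate). Under Assumptions 1–3 with $\zeta\le\tau$, Algorithm 1 satisfies
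$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le20L\Delta/T.\tag{8}$$
At the client level it uses at most $30T\ln(24KT^3)+\bar\mu^2/\gamma$ rounds.

Consequently, take any $\zeta\ge0$, $M\ge1$ and $\mu>0$, and put $\Lambda=\ln(2KM)$ and $\nu^2=p^2(d+\Lambda)\big(\mu^{-2}+(\gamma M)^{-1}\big)$. With at most $M$ rounds and the client-level guarantee of Theorem 1, one can attain
$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le C_1\Big[L\Delta\Big(\frac\Lambda M+B^2\nu^2+e^{-c_1/(B^4\nu^2)}\Big)+\zeta^2\Big],\tag{9}$$
where $C_1,c_1>0$ are absolute constants.

*Proof.* See Appendix D.

For $\zeta=0$, equal weights and fixed $B,L,\Delta$, polynomially many rounds give error $\tilde O(d/(K\mu)^2)$.

Larger local datasets help at the sample level. With $G$ and $L_s$ also fixed, solving (7) for $T$ recovers the rate $\tilde O((\sqrt d/(n\mu))^{4/3})$ of [6], [7]. It also gives $\tilde O(d/(nK\mu^2))$ once $K\mu$ exceeds $B^2\sqrt d$ by a sufficiently large logarithmic factor.

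The analysis of Algorithm 2 rests on the next lemma.

**Lemma 2.** Fix $\mathbf w$, and let $g_{(1)}\ge\dots\ge g_{(K)}$ be the sorted norms $\|\nabla F_i(\mathbf w)\|$. Under Assumption 2,
$$g_{(1)}\le\Gamma\max\{\|\nabla f(\mathbf w)\|,\zeta\}\qquad\text{and}\qquad g_{(1)}\le\Gamma\max\{g_{(r)},\zeta\}.$$

**Theorem 4** (Convergence without a floor). Under (5) and Assumptions 1–3 with $\zeta\le U/(\Gamma^2N^{1+\beta})$, Algorithm 2 satisfies
$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le12L^2R^2d/N^2.$$
In particular, if $\zeta=0$ and $r\ge4\ell+1$, then at a fixed client-level budget $(\varepsilon,\delta)$,
$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2=\tilde O\big(M^{-2/(d(1+\beta))}\big)\quad\text{as }M\to\infty.$$

*Proof.* Lemma 2 and Theorem 4 are proved in Appendix E.

Knowledge of $R$ is not needed for convergence. Running the algorithm with $R=\ln N$ makes the error vanish on every fixed problem with $\zeta=0$ that has a minimizer. The result also tolerates small violations of $B$-dissimilarity. As $\zeta\to0$, the largest admissible $N$ gives error $O(\zeta^{2/(1+\beta)})$.

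**Theorem 5** (Converse). Let $S=\min\{L^2R^2/B^4,\,2L\Delta/B^2\}$. There is a smooth convex sample-wise loss with bounded gradients for which the following holds. Consider any scheme with any number of rounds. Let $\mathcal E$ be its worst error over datasets that satisfy Assumptions 1–3 with $\zeta=0$.

(a) If the scheme is sample-level $(\varepsilon,\delta)$-DP and $r\le2\ell-3$, then $\mathcal E\ge S\delta^3e^{-3r\varepsilon}/18$.

(b) If the scheme satisfies (2) at the sample level, then $\mathcal E\ge(S/5)\,e^{-r^2\mu^2/d}$.

*Proof.* See Appendix F.

Theorems 2, 4 and 5(a) together give our main result.

**Corollary 1** (Threshold for the error floor). Under Assumptions 1–3 with $\zeta=0$, the minimax error of $M$-round $(\varepsilon,\delta)$-DP schemes tends to zero if $r\ge4\ell+1$. It stays bounded away from zero if $r\le2\ell-3$. Both statements hold at the sample level and at the client level.

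Theorem 5(b) explains why a different kind of scheme is needed. No choice of local solver or jamming power removes the floor while (2) holds with a fixed $\mu$.

## V. Numerical Results

We evaluate Corollary 1 at the privacy budgets used in the experiments of [1]. The values come from (1), and no training experiments are reported.

| $(\varepsilon,\delta)$ | $\ell$ | Floor unavoidable | Floor removable |
|---|---|---|---|
| $(6.52,10^{-5})$ | 3 | $r\le3$ | $r\ge13$ |
| $(4.4,10^{-2})$ | 2 | $r\le1$ | $r\ge9$ |
| $(1,10^{-5})$ | 12 | $r\le21$ | $r\ge49$ |
| $(0.5,10^{-5})$ | 21 | $r\le39$ | $r\ge85$ |
| $(0.15,10^{-2})$ | 15 | $r\le27$ | $r\ge61$ |
| $(0.1,10^{-5})$ | 86 | $r\le169$ | $r\ge345$ |

For example, $50$ equally weighted clients with $B=2$ have $r=13$. The floor is then removable at the first two budgets and unavoidable at the other four, whatever the model dimension.

## VI. Conclusion

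Under $B$-dissimilarity, the existence of a privacy error floor is governed by how $K/B^2$ compares with $\ell$. Well above this threshold, additional rounds give arbitrary accuracy at no additional privacy cost. Gaussian accounting cannot certify this, but it does allow an efficient scheme with error $\tilde O(d/(K\varepsilon)^2)$.

Algorithm 2 establishes a limit and is not practical for large models. It also relies on exact channel inversion. We leave open the range $2\ell-2\le r\le4\ell$, the optimality of the term $B^2\nu^2$ in (9), and whether the floor can be removed with a number of rounds polynomial in $d$.

## Appendix

### A. Proof of Theorem 1

The quantity $\log_2(\rho/\tau)$ starts at $k_0$, is never negative, and increases at most $T/Q$ times. Each refresh decreases it by one. Every execution therefore has at most $T$ steps and $k_0+T/Q$ refreshes. Since $k_0\le T$, there are at most $3T$ frames.

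Fix two neighbors and condition on the gains. The state before frame $j$ is a function of the earlier received signals. Suppose that, in this state, the affected client's vector $p_i\,\mathrm{clip}_C(\mathbf u_i)$ changes by at most $s$ in norm. The received mean then changes by at most $\alpha_us$ in each of at most $J$ rounds. The noise variance per coordinate is $J\alpha_u^2\sigma^2/4$. So the frame is a Gaussian observation whose normalized mean shift $\mu_j$ satisfies $\mu_j^2\le4s^2/\sigma^2$.

We can always take $s=2pC$. Clipping is nonexpansive, so for sample-level neighbors we can also take $s=2G/n$ in a refresh and $s=\min\{2L_s\tau/(nL),4G/n\}$ in a step. A refresh has $\rho\ge2\tau$. Thus $s=a\rho$ is valid for a refresh and $s=b\tau$ for a step. Since $4a/b\le Q\le8a/b$,
$$\sum_j\mu_j^2\le256\bar da^2(k_0+T/Q)+16TQ\bar db^2\le\bar\mu^2\le\mu^2.\tag{10}$$

Append a fictitious unit-variance Gaussian observation with mean shift $(\mu^2-\sum_j\mu_j^2)^{1/2}$. The squared shifts now sum to exactly $\mu^2$. Under the first dataset, the log-likelihood ratio is
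$$Z=\mu^2/2+\sum_j\mu_j\xi_j,$$
where $\mu_j$ is determined by the past and $\xi_j$ is standard normal given the past. Successive conditioning gives $\mathbb E\exp(\lambda\sum_j\mu_j\xi_j-\lambda^2\mu^2/2)=1$ for every real $\lambda$. Hence $Z\sim\mathcal N(\mu^2/2,\mu^2)$.

For the extended view this gives (2), and
$$\sup_E[\mathsf P(E)-e^\varepsilon\mathsf P'(E)]=\mathbb E(1-e^{\varepsilon-Z})_+,$$
which equals the stated $\delta$. Discarding the fictitious observation and averaging over the gains preserve both bounds. ∎

### B. Proof of Lemma 1

Only the first coordinate of the channel is used. Put $A=h_0\sqrt P$. To *send* a sign $s$, a client transmits $As/h_i^t$ if the round is good and is silent otherwise.

(a) The client sends its sign in $j$ rounds, and the PS broadcasts the sign of the received sum. By Hoeffding's inequality, at least $j/4$ rounds are good except with probability $e^{-j/8}$. In that case the decision is wrong with probability at most $e^{-j\gamma/32}$.

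(b) Suppose first that announcements are error-free.

*Trials.* In a trial, the two clients draw independent uniform signs $s,s'$ and send them in the same round. Each then announces whether it transmitted. The PS accepts the trial if both did and the received value has magnitude at most $A$.

Call the pair $(s,s')$ *sound* if $s=-s'$. For $z\sim\mathcal N(0,\sigma_c^2)$, let $P_0=\Pr[|z|\le A]$ and $P_1=\Pr[A\le z\le3A]$. A trial is accepted with probability at least $P_0/8$. Given acceptance, the odds of being unsound are $\omega=P_1/P_0<1$. Both $P_0$ and $\omega$ depend only on $\gamma$.

*Distillation.* A level-$0$ pair is obtained by running trials until one is accepted. To obtain a level-$(j+1)$ pair, the clients generate two fresh level-$j$ pairs and announce $s_1s_2$ and $s_1's_2'$. If the products agree, they keep the first pair. Otherwise they discard both and try again.

The products agree exactly when both pairs are sound or both are unsound. This has probability at least $1/2$, and conditioning on it squares the odds. So a level-$j$ pair is unsound with probability at most $\omega^{2^j}$. By Wald's identity, it needs at most $8\cdot4^j/P_0$ trials on average.

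*Secrecy.* A level-$j$ pair is built from $2^j$ accepted trials through successful comparisons. If it is sound, all these trials are sound. Negate both signs in every one of them, keeping the gains and the noise fixed. Their received signals do not change, because $s+s'=0$. No announced product changes, because either both factors or neither are negated.

This map is a probability-preserving involution. It fixes the view of all other nodes and negates the final pair. Hence, given soundness, the common sign $s=-s'$ is uniform and independent of that view.

*Number of rounds.* Abort a run after $\lceil16\cdot4^j/P_0\rceil$ trials, and allow $\lceil\log_2(4/\eta)\rceil$ fresh runs. The involution also preserves these stopping decisions. By Markov's inequality, all runs abort with probability at most $\eta/4$. For a suitable $2^j=O(\ln(1/\eta))$, some run ends unsound with probability at most $\eta/4$.

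There are $O(\ln^3(1/\eta))$ trials and announcements. Implement the announcements by (a), with total error probability at most $\eta/2$. The signals they produce depend only on the announced bits and on fresh channel randomness, so they reveal nothing further. This proves (b). ∎

### C. Proof of Theorem 2

*Sensitivity.* Use primes for a client-level neighbor. Replacing one entry of a list interlaces its order statistics:
$$q_{(j+1)}\le q'_{(j)}\le q_{(j-1)},$$
whenever the indices exist. If (6) holds with $t\ge2$, it therefore holds for the neighbor with $t-1$. By symmetry, the two margins satisfy $|t-t'|\le1$.

If $t\ge1$, then (6) holds with $t=1$. Interlacing and telescoping give, at every grid point,
$$-1\le q_{(r-2m+1)}-q_{(2m+1)}\le\sum_{j=2m+1}^{r-2m}\big(q'_{(j)}-q_{(j)}\big)\le q_{(2m)}-q_{(r-2m)}\le1.$$
Thus $|u(c)-u'(c)|\le1$ for every cell whenever $\max\{t,t'\}\ge1$. In that case the laws $\mathsf Q,\mathsf Q'$ of the sampled center are within a factor $e^{\varepsilon_2}$ of each other. Indeed, each weight and the normalizing sum change by a factor of at most $e^{\varepsilon_2/2}$.

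*Privacy of the output.* For $0\le j<2m$,
$$0\le\pi_{j+1}-\pi_j\le(e^{\varepsilon_1}-1)\min\{\pi_j,1-\pi_{j+1}\}+\delta_1.$$
For $j<m$, this follows from $\phi_{j+1}=e^{\varepsilon_1}\phi_j+\delta_1$ and $\pi_j\le\frac12\le1-\pi_{j+1}$. For $j\ge m$, it follows by symmetry, since $\pi_m=\frac12$. So the decision to release is $(\varepsilon_1,\delta_1)$-DP.

If $t=t'=0$, both outputs are $\mathbf w^0$. Otherwise, for any event $E$, put $\chi=\mathbb 1\{\mathbf w^0\in E\}$. Then
$$\begin{aligned}\pi_t\mathsf Q(E)+(1-\pi_t)\chi&\le e^{\varepsilon_1}\big[\pi_{t'}\mathsf Q(E)+(1-\pi_{t'})\chi\big]+\delta_1\\&\le e^{\varepsilon}\big[\pi_{t'}\mathsf Q'(E)+(1-\pi_{t'})\chi\big]+\delta_1.\end{aligned}$$
The first inequality is post-processing of the decision with $\mathsf Q$ held fixed. Hence the exact output of Steps 1–4 is $(\varepsilon,\delta_1)$-DP.

*Implementation.* We use the following theorem [20]. Let $K\ge3$ honest-but-curious parties be joined by pairwise private links. They can evaluate any Boolean circuit of size $s$ on their inputs and on hidden uniform bits by exchanging $s\cdot\mathrm{poly}(K)$ bits on a fixed schedule. Given the output, the view of any fewer than $K/2$ parties can be sampled exactly from their own inputs and that output. Here $K\ge r\ge5$, so the theorem applies.

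Put $\eta=\min\{N^{-2},(\delta-\delta_1)/(1+e^\varepsilon)\}$. Steps 2–4 require one sort of $K$ levels per grid point, minima, a table of the $kH+1$ possible weights, and one draw using cumulative sums. Arithmetic with $O(\ln N)$ bits makes the output law accurate to $\eta/2$ in total variation. The circuit therefore has size $O(|\mathcal G|\,\mathrm{polylog}\,N)$. Since $\Gamma^{H+1}\le\Gamma^2N^\beta$,
$$|\mathcal G|\le(2\Gamma^2N^{1+\beta})^d.$$

Each private bit is added modulo two to a fresh key from Lemma 1(b) and announced by Lemma 1(a). Finally, one client announces the index of the output. The PS reads an invalid index as $\mathbf w^0$. Give all uses of Lemma 1 equal tolerances summing to $\eta/2$. This multiplies the cost by $O(\ln^4N)$ and yields the stated number of rounds.

*Privacy of the view.* Fix a coalition of the PS and fewer than $K/2$ clients. With ideal keys and announcements, padded bits between two outside clients are independent and uniform. Key generation uses no data, so the coalition's observations of it can be simulated. Everything else it sees can be sampled from its keys and its view of the secure computation.

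Therefore, for every dataset, the real view is within total variation $\eta$ of a fixed randomized function of the coalition's data and the exact output. When an outside client's data change, the real view is thus $(\varepsilon,\delta_1+(1+e^\varepsilon)\eta)$-DP. The second parameter is at most $\delta$. ∎

### D. Proof of Theorem 3

*A good event.* By Hoeffding's inequality, a client has fewer than $J$ good rounds in a frame with probability at most $e^{-J/2}\le1/(24KT^3)$. Over all clients and at most $3T$ frames, the total is at most $1/(8T^2)$.

Draw the normalized noises of the refresh frames and of the step frames in advance, as two independent standard Gaussian sequences. A standard Gaussian vector has norm above $\sqrt d+\sqrt{2x}$ with probability at most $e^{-x}$. Apply this with $x=\ln(24T^4)$ to at most $2T$ refresh noises and at most $T^2$ normalized sums of consecutive step noises.

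With probability at least $1-1/(4T^2)$, all of the following hold:

- Every client completes every frame.
- Every refresh noise has norm at most $\rho/8$.
- Every sum of at most $Q$ consecutive step noises has norm at most $\tau/2$.

We work on this event.

*Invariant.* We claim that $\|\mathbf v-\nabla f(\mathbf w)\|\le\rho$ always, and that this error is at most $\rho/2$ initially and just after each change of $\rho$.

Initially, smoothness gives $\|\nabla f(\mathbf w^0)\|\le\sqrt{2L\Delta}=\tau\sqrt T\le\rho/2$. In a step, clipping is inactive by Assumption 1. At most $Q$ steps occur between changes of $\rho$, and together they add at most $\tau/2\le\rho/2$ to the error. Doubling $\rho$ restores the stronger bound.

At a refresh, $\max\{\|\nabla f(\mathbf w)\|,\zeta\}\le3\rho$. We have $\|\mathbf u-\mathrm{clip}_C\mathbf u\|=(\|\mathbf u\|-C)_+\le\|\mathbf u\|^2/(4C)$. By Assumption 2, the clipping bias is therefore at most
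$$\frac{9B^2\rho^2}{4\cdot18B^2\rho}=\frac\rho8.$$
With the noise, the error is at most $\rho/4$, which is half of the new radius. This proves the claim.

*Descent.* If $\|\mathbf v\|\ge2\rho$, then $\langle\nabla f(\mathbf w),\mathbf v/\|\mathbf v\|\rangle\ge\|\mathbf v\|-\rho\ge\tau$. Hence
$$f(\mathbf w^+)\le f(\mathbf w)-\frac{\tau^2}L+\frac{\tau^2}{2L}=f(\mathbf w)-\frac\Delta T.$$
The step condition cannot hold after $T$ steps, since one more step would take $f$ below its minimum. So the algorithm ends in the Stop case, where $\|\nabla f(\hat{\mathbf w})\|\le3\tau$.

Outside the good event, we still have $\|\hat{\mathbf w}-\mathbf w^0\|\le T\tau/L$, so $\|\nabla f(\hat{\mathbf w})\|\le2T\tau$. The expected error is at most $9\tau^2+\tau^2=20L\Delta/T$, which is (8).

*Number of rounds.* By (3), a frame has at most $8\ln(24KT^3)+4+4(2pC)^2/(\gamma\sigma^2)$ rounds. At the client level, $4(2pC)^2/\sigma^2$ is exactly the bound on $\mu_j^2$ summed in (10). The total is therefore at most $30T\ln(24KT^3)+\bar\mu^2/\gamma$.

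*Choice of $T$.* Let $T=\lfloor X\rfloor$, where
$$X=\min\Big\{\frac{c_1M}\Lambda,\ \frac{c_1}{B^2\nu^2},\ \frac12e^{c_1/(B^4\nu^2)},\ \frac{2L\Delta}{\zeta^2}\Big\}.$$
If $X<1$, output $\mathbf w^0$, whose error is at most $2L\Delta$.

Otherwise $\zeta\le\tau$, $\bar d=O(d+\Lambda)$, and $k_0\le3\ln(2T)\le3c_1/(B^4\nu^2)$. Hence $\bar\mu^2=O(c_1)\,p^2(d+\Lambda)/\nu^2$. For a small absolute $c_1$, this is at most $\frac12\min\{\mu^2,\gamma M\}$, and also $30T\ln(24KT^3)\le M/2$. So the privacy and round budgets are met.

In both cases the error is at most $40L\Delta/X$, which gives (9). ∎

### E. Proofs of Lemma 2 and Theorem 4

*Lemma 2.* Put $Y=\max\{\|\nabla f(\mathbf w)\|,\zeta\}$. Assumption 2 gives $g_{(1)}\le BY/\sqrt{p_{\min}}$, which implies the first inequality.

Let $I$ index the $r-1$ largest gradient norms. Its total weight is at most $W_{r-1}$. By the Cauchy–Schwarz inequality,
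$$\|\nabla f(\mathbf w)\|\le g_{(r)}+\sum_{i\in I}p_i\|\nabla F_i(\mathbf w)\|\le g_{(r)}+\vartheta Y.$$
So either $Y=\zeta$ or $Y\le g_{(r)}/(1-\vartheta)$. Substituting into $g_{(1)}\le BY/\sqrt{p_{\min}}$ gives the second inequality. ∎

*Theorem 4.* Since $\Gamma^{H+1}\le\Gamma^2N^\beta$, the hypothesis gives $\zeta\le\theta$. We first analyze the exact output of Steps 1–4.

If $q_{(r)}(\mathbf x)=j<H$, then $g_{(r)}\le\Gamma^{j+1}\theta$ at $\mathbf x$. Lemma 2 gives $g_{(1)}\le\Gamma^{j+2}\theta$, so $q_{(1)}(\mathbf x)\le j+1$. If $j=H$, the same inequality is trivial. Hence the margin is $2m$, and a cell is released with probability one.

Some grid point lies within $\theta/L$ of $\mathbf w^*$, so $\|\nabla f\|\le\theta$ there. By the first inequality of Lemma 2, all levels at that point are zero. Thus some cell has score zero. The probability of drawing a cell with the maximal possible score $kH$ is therefore at most
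$$N^de^{-\varepsilon_2kH/2}\le N^{-2}.$$

Every other cell contains a grid point $\mathbf x$ with $q_{(r)}(\mathbf x)\le q_{(r-2m)}(\mathbf x)\le H-1$. At that point, Lemma 2 gives
$$\|\nabla f(\mathbf x)\|\le g_{(1)}\le\Gamma^{H+1}\theta=U/N.$$
The center of the cell is within $R\sqrt d/N$ of $\mathbf x$, so its gradient norm is at most $2U/N$.

Everywhere in the cube, $\|\nabla f\|\le2U$. The implemented output lies in the cube, and its law is within total variation $\eta\le N^{-2}$ of the exact one. Therefore
$$\mathbb E\|\nabla f(\hat{\mathbf w})\|^2\le\frac{4U^2}{N^2}+4U^2\cdot\frac2{N^2}=\frac{12U^2}{N^2}.$$
The rate in $M$ follows by taking the largest $N$ allowed by Theorem 2. ∎

### F. Proof of Theorem 5

*The instances.* Let $I$ consist of the $r$ heaviest clients, with total weight $W=W_r\ge B^{-2}$. Put $R_0=\min\{R,\sqrt{2\Delta/(WL)}\}$, so that $(WLR_0)^2\ge S$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\nabla\psi=\mathrm{clip}_{2R_0}$. It is convex and $1$-smooth.

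In the *null* dataset, every sample has zero loss. For $\|\mathbf a-\mathbf w^0\|\le R_0$, form $\mathcal D_{\mathbf a}$ by replacing one sample of each client $i\in I$ by a sample with loss $|\mathcal D_i|L\psi(\mathbf w-\mathbf a)$. This takes $r$ replacements. Then
$$f(\mathbf w)=WL\psi(\mathbf w-\mathbf a),\qquad\sum_ip_i\|\nabla F_i\|^2=\|\nabla f\|^2/W.$$
So Assumptions 1–3 hold with $\zeta=0$, and
$$\|\nabla f(\hat{\mathbf w})\|=WL\min\{\|\hat{\mathbf w}-\mathbf a\|,2R_0\}.\tag{11}$$

*(a)* Let $N_0=\lceil2e^{r\varepsilon}/\delta\rceil\le3e^{r\varepsilon}/\delta$. Place $N_0$ candidates for $\mathbf a$ on a diameter of the ball, at spacing $2R_0/N_0$. The events $\{\|\hat{\mathbf w}-\mathbf a\|<R_0/N_0\}$ are disjoint. One of them, $E$, has probability at most $1/N_0$ under the null dataset. Fix the corresponding $\mathbf a$.

Write $r=r_1+r_2$ with $0\le r_1\le\ell-1$ and $0\le r_2\le\ell-2$. By (1), $\phi_{r_1}\le\frac12$ and $\phi_{r_2}\le\frac12-\delta$. Let $\mathsf P_1$ be the output law after $r_1$ of the replacements, and $\mathsf P_{\mathbf a}$ the law after all of them. Then
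$$1=\mathsf P_1(E)+\mathsf P_1(E^c)\le\frac{e^{r_1\varepsilon}}{N_0}+e^{r_2\varepsilon}\mathsf P_{\mathbf a}(E^c)+1-\delta.$$
Hence $\mathsf P_{\mathbf a}(E^c)\ge\delta e^{-r\varepsilon}/2$. On $E^c$, (11) gives $\|\nabla f(\hat{\mathbf w})\|^2\ge S/N_0^2$. Multiplying the two bounds proves (a).

*(b)* Draw $\mathbf a-\mathbf w^0$ uniformly from $[-R_0/\sqrt d,R_0/\sqrt d]^d$. By group privacy for concentrated DP [23], if (2) holds for neighbors, then it holds with $r\mu$ in place of $\mu$ for datasets $r$ replacements apart. Letting $\lambda\downarrow1$, the relative entropy between $\mathsf P_{\mathbf a}$ and the null law is at most $r^2\mu^2/2$. So $I(\mathbf a;\hat{\mathbf w})\le r^2\mu^2/2$.

Let $\Pi$ be the projection onto the ball of radius $R_0$ around $\mathbf w^0$, and put $D=\mathbb E\|\Pi\hat{\mathbf w}-\mathbf a\|^2$. Gaussians maximize entropy for a given second moment, so
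$$I(\mathbf a;\hat{\mathbf w})\ge\frac d2\ln\frac{4R_0^2}d-\frac d2\ln\frac{2\pi eD}d.$$
Thus $D\ge\frac2{\pi e}R_0^2e^{-r^2\mu^2/d}$. By (11), $\|\nabla f(\hat{\mathbf w})\|\ge WL\|\Pi\hat{\mathbf w}-\mathbf a\|$. Since $2/(\pi e)>1/5$, part (b) follows. ∎
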